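# Hidden convexity in systems of nonlinear inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Liuzzi and Lucidi proved that a derivative-free method solves a system $g(x)\le0$, $Ax\le b$ in finitely many iterations if the constraint violation is radially unbounded and a Mangasarian–Fromovitz condition holds on the whole polyhedron. Strictly feasible convex systems satisfy this condition. We ask whether, up to a change of variables, any other systems do. We assume $C^2$ data, a radially unbounded violation and a polyhedron with nonempty interior. If the data are polynomial, or the polyhedron is bounded, or the dimension is neither 4 nor 5, the answer is no: a single diffeomorphism makes the violations of all the constraints convex. For general data in dimensions 4 and 5, our statement is equivalent to the smooth four-dimensional Schoenflies and Poincaré conjectures, respectively. For feasible systems with no strictly feasible point, we characterize in every dimension when a change of variables can make the Hessians of all active and violated constraints positive definite. The criterion uses matrix-valued multipliers, and scalar ones do not suffice. It follows that a $C^2$ program with a compact feasible set and linearly independent active gradients is a strongly convex program in other coordinates if and only if it has exactly one KKT point and this point satisfies the strong second-order sufficient condition.

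**Keywords** Nonlinear inequality systems · Mangasarian–Fromovitz condition · Hidden convexity

## 1 Introduction

This paper concerns systems of the form

$$g(x)\le 0,\qquad Ax\le b, \tag{1}$$

with $g:\mathbb R^n\to\mathbb R^m$, $A\in\mathbb R^{p\times n}$ and $b\in\mathbb R^p$. Liuzzi and Lucidi [13] showed that a derivative-free smoothing algorithm solves (1) in finitely many iterations under a regularity condition: at every point of the polyhedron, some feasible direction decreases all the $g_i$ that are active or violated. They also observed that strictly feasible convex systems satisfy this condition.

The condition is unaffected by changes of variables, whereas convexity is easily destroyed by them. We therefore ask whether every regular system is a convex system written in unsuitable coordinates.

Convexification by a change of variables is an old device [10], and the existence of such a change is the hypothesis of recent work on hidden convexity [5]. Invexity [4] is a necessary condition for it. For a *single* function, global existence results are known. Wilson [21] and Grüne, Sontag and Wirth [6] studied the level sets and normal forms of Lyapunov functions, and Kvalheim and Sontag [12] related a five-dimensional linearization problem to the smooth Poincaré conjecture. Boumal, Criscitiello and Rebjock [3] obtained normal forms for Polyak–Łojasiewicz functions. These constructions straighten the level sets of one function, whereas here several crossing families of level sets must become convex together.

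For *several* functions, the results known to us are local [14], or describe the topology of the feasible set [7], or require special structure. The closest is that of Sun, McKinnon and Li [20], who convexify functions that are monotone in each coordinate on a box by stretching the coordinates. Our Lemma 1 is a radial counterpart of their idea.

The main result (Proposition 2) is that, for a radially unbounded violation, the regularity condition is *equivalent* to strict feasibility together with simultaneous convexifiability of the constraint violations. It holds if $g$ is semialgebraic, or the polyhedron is bounded, or $n\ne4,5$. Removing this proviso is equivalent to two open conjectures in topology (Proposition 3). We also settle, in every dimension, the case of feasible systems that are not strictly feasible (Proposition 4). This yields a characterization of hidden strong convexity for nonlinear programs under standard constraint qualifications (Corollary 2).

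Section 2 contains the assumptions and the necessary conditions, and Sect. 3 three preliminary lemmas. Sections 4 and 5 treat systems with and without strictly feasible points. Section 6 gives examples that delimit the results.

We close this section with some notation. The rows $a_j^\top$ of $A$ are assumed to be nonzero, and $p=0$ is allowed. We put $c_j(x)=a_j^\top x-b_j$ and collect all the constraints in $h=(g_1,\dots,g_m,c_1,\dots,c_p)$. Further,

$$\mathcal D=\{x:c(x)\le0\},\qquad \mathcal F=\{x:h(x)\le 0\},\qquad I(x)=\{i:h_i(x)\ge0\},$$

and $f=\max\{0,g_1,\dots,g_m\}$. A point is *strictly feasible* if $h(x)<0$. We write $t^+=\max\{0,t\}$ and denote the open unit ball by $\mathbb B$. "Smooth" means $C^\infty$.

## 2 Definitions and assumptions

The first assumption is in force throughout.

**Assumption 1** The functions $g_i$ are of class $C^2$, the set $\mathcal D$ has nonempty interior, and $\{x\in\mathcal D:f(x)\le t\}$ is bounded for every $t$.

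The requirement on the interior can be met for any nonempty polyhedron by working in its affine hull.

**Definition 1** A vector $v$ is *outward* at $x$ if $\nabla h_i(x)^\top v>0$ for all $i\in I(x)$. A point is *regular* if it has an outward vector.

**Assumption 2** Every point of $\mathcal D$ is regular.

This is equivalent to Assumption 3 of [13], which asks for a feasible direction $z$ of $\mathcal D$ at $x$ with $\nabla g_i(x)^\top z<0$ whenever $g_i(x)\ge0$. Indeed, if $v$ is outward we may take $z=-v$. Conversely, if $x^\circ\in\operatorname{int}\mathcal D$, then $-z+\varepsilon(x-x^\circ)$ is outward for small $\varepsilon>0$.

**Assumption 3** At least one of the following holds: $n\notin\{4,5\}$; $\mathcal D$ is bounded; all the $g_i$ are semialgebraic (for instance, polynomial).

Assumptions 2 and 3 are used only where stated.

**Definition 2** System (1) is *convexifiable* if there is a smooth diffeomorphism $\Phi$ from $\mathbb B$ onto an open set containing $\mathcal D$ such that, for every $i$,

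$$\nabla^2(h_i\circ\Phi)(y)\succ0\quad\text{whenever}\quad h_i(\Phi(y))\ge0. \tag{2}$$

Under (2), each violation $(h_i\circ\Phi)^+$ is convex near every point, and hence convex on $\mathbb B$. Thus $\Phi^{-1}(\mathcal D)$ and $\Phi^{-1}(\mathcal F)$ are convex sets, and the merit functions $f$ and $\sum_i(h_i^+)^2$ become convex. Section 6 shows why the definition uses a ball and positive parts.

**Definition 3** A feasible point $x$ satisfies *condition* (M) if

$$\sum_{i\in I(x)}\operatorname{tr}\big(Z_i\nabla^2h_i(x)\big)>0$$

for all positive semidefinite $n\times n$ matrices $Z_i$, $i\in I(x)$, not all zero, such that

$$\sum_{i\in I(x)}\partial_kh_i(x)\,Z_i=0,\qquad k=1,\dots,n. \tag{3}$$

By separating an affine subspace from the open cone of positive definite tuples, we see that (M) holds if and only if there are symmetric matrices $\Gamma_1,\dots,\Gamma_n$ with

$$\nabla^2h_i(x)+\sum_{k=1}^n\partial_kh_i(x)\,\Gamma_k\succ0,\qquad i\in I(x). \tag{4}$$

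**Proposition 1** *Let system (1) be convexifiable and let $\tilde x\in\mathcal F$. Then*

(i) *every point of $\mathcal D\setminus\{\tilde x\}$ is regular;*

(ii) *$\tilde x$ satisfies* (M).

*Proof* Put $u_i=h_i\circ\Phi$ and $\tilde y=\Phi^{-1}(\tilde x)$.

Point (i). Let $y\ne\tilde y$ and $u_i(y)\ge0$, and set $\chi(t)=u_i(y+t(\tilde y-y))$. Since $\chi^+$ is convex and vanishes at $t=1$, we have $\chi(t)\le\chi(0)$ on $[0,1]$. As $\chi''(0)>0$, this forces $\chi'(0)<0$. Hence $D\Phi(y)(y-\tilde y)$ is outward at $\Phi(y)$.

Point (ii). Let $J=D\Phi(\tilde y)$. By the chain rule and (2), the matrices $\Gamma_k=J^{-\top}\nabla^2\Phi_k(\tilde y)J^{-1}$ satisfy (4). □

## 3 Preliminary results

We shall build $\Phi$ in two stages. First, the trajectories of an outward vector field are straightened into rays. Then the rays are reparametrized. The next lemma shows that one reparametrization serves all the constraints.

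**Lemma 1** *Consider finitely many functions $G\in C^2(\mathbb R^n)$, each with the following properties:*

(a) *$\nabla G(x)^\top x>0$ whenever $x\neq0$ and $G(x)\ge0$;*

(b) *$G(0)<0$ or $\nabla^2G(0)\succ0$.*

*Then there is a smooth diffeomorphism $T:\mathbb B\to\mathbb R^n$ such that, for each of them, $\nabla^2(G\circ T)\succ0$ wherever $G\circ T\ge0$.*

*Proof* All constants are chosen to work for all the functions. By (b), there is $\delta>0$ such that $\nabla^2G(x)\succ0$ when $\|x\|\le2\delta$ and $G(x)\ge0$. Write $x=s\theta$ with $\|\theta\|=1$. By (a) and compactness, there is $L\ge1$ such that

$$\|\nabla G(x)\|\le L\,\nabla G(x)^\top\theta\qquad\text{if } G(x)\ge0,\ \ \delta\le s\le2\delta. \tag{5}$$

Likewise, there is a nondecreasing function $M(s)\ge1$ such that

$$\big|(\alpha\theta+s\xi)^\top\nabla^2G(x)(\alpha\theta+s\xi)\big|+2\big|\alpha\nabla G(x)^\top\xi\big|\le M(s)\,(\alpha^2+\|\xi\|^2)\,\nabla G(x)^\top\theta \tag{6}$$

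whenever $G(x)\ge0$, $s\ge\delta$, $\alpha\in\mathbb R$ and $\xi\in\mathbb R^n$.

Put $\eta=\delta/L^2$. Choose a smooth nondecreasing function $K$ on $[0,\infty)$ that vanishes on $[0,\delta]$ and satisfies

$$K(s)>\max\{1,2/(\eta\delta)\}\,M(s+\eta)\qquad\text{for } s\ge\delta+\eta/2. \tag{7}$$

Define

$$w(s)=\exp\int_0^sK,\qquad r(s)=\int_0^s\frac1w,\qquad P(s)=r(s)w(s).$$

Then $R=r(\infty)$ is finite, and $P'=1+KP$. In particular $P$ is increasing, $P(s)\ge s$, and for $s\ge\delta$

$$P(s)-s=\int_\delta^sKP\le(s-\delta)K(s)P(s). \tag{8}$$

Let $s(r)$ be the inverse of $r(s)$, and set $T(r\theta)=s(r)\theta$. This map is the identity for $r\le\delta$ and is a diffeomorphism from $R\mathbb B$ onto $\mathbb R^n$.

We differentiate along the line through $r\theta$ with nonzero direction $a\theta+r\xi$, where $\xi\perp\theta$. At $r\theta$,

$$\dot r=a,\qquad \ddot r=r\|\xi\|^2,\qquad\dot\theta=\xi,\qquad\ddot\theta=-\|\xi\|^2\theta-2a\xi/r.$$

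Since $s'(r)=w$ and $s''(r)=Kw^2$, setting $\alpha=wa$ gives

$$\dot T=\alpha\theta+s\xi\neq0,\qquad \ddot T=\big(K\alpha^2+(P-s)\|\xi\|^2\big)\theta+2(1-s/P)\alpha\xi.$$

The second derivative of $G\circ T$ along the line is therefore

$$\dot T^\top\nabla^2G\,\dot T+\big(K\alpha^2+(P-s)\|\xi\|^2\big)\nabla G^\top\theta+2(1-s/P)\,\alpha\,\nabla G^\top\xi. \tag{9}$$

We show that (9) is positive when $G(s\theta)\ge0$. For $s\le\delta$ the required Hessian is that of $G$, which is positive definite.

Let $\delta\le s\le\delta+\eta$. The first term of (9) is positive. By (8) and $P\ge\delta$,

$$L^2(1-s/P)^2\le L^2(P-s)\,\eta K/P\le K(P-s).$$

Hence, by (5) and the arithmetic–geometric mean inequality, the other two terms have a nonnegative sum.

Let $s\ge\delta+\eta$. By (7) and (8), $K(s)>M(s)$ and

$$P(s)-s\ge\tfrac12\eta\delta\,K(s-\eta/2)>M(s).$$

Since $0\le1-s/P\le1$, inequality (6) shows that (9) is positive. A dilation of $R\mathbb B$ to $\mathbb B$ completes the proof. □

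The outward vectors at a point form a convex cone, and each of them remains outward at nearby points. A partition of unity therefore gives a smooth outward field on an open neighborhood $U$ of any set of regular points. Multiplication by a positive function makes the field complete on $U$, and this function can be taken equal to one on a given compact set. We denote the flow by $\varphi_t$.

**Lemma 2** *Let $V$ be a complete smooth field on an open set $U\supseteq\mathcal D$. Suppose that $V$ is outward everywhere, except possibly at one point of $\mathcal F$ at which it vanishes. Then*

(i) *along a nonconstant trajectory, once $h_i$ is nonnegative it is strictly increasing;*

(ii) *for $x\in\mathcal D$, the backward trajectory $\varphi_{-t}(x)$, $t\ge0$, stays in a compact subset of $\mathcal D$, and its limit set lies in $\mathcal F$.*

*Proof* Point (i) follows from Definition 1. It implies that every $h_i^+$ is nonincreasing along the backward trajectory, which thus stays in the compact set $\{x'\in\mathcal D:f(x')\le f(x)\}$. The limit set is invariant under the flow, and each $h_i^+$ is constant on it. By (i), these constants are zero. □

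The last lemma is a variant of Proposition 2 of [13] on exponential smoothing.

**Lemma 3** *Let $e_1,\dots,e_l$ be $C^1$ functions and let $W$ be a continuous field on a compact set $C$. Suppose that $\nabla e_i(x)^\top W(x)>0$ whenever $x\in C$ and $e_i(x)=\max_je_j(x)\ge0$. Then, for all small $\mu>0$, the function $S_\mu=\sum_i\exp(e_i/\mu)$ satisfies $\nabla S_\mu^\top W>0$ on $\{x\in C:S_\mu(x)\ge1/4\}$.*

*Proof* Otherwise there are $\mu_k\to0$ and $x_k\to x$ in $C$ at which the conclusion fails. Since $S_{\mu_k}(x_k)\ge1/4$, we have $\max_je_j(x)\ge0$. Along a subsequence, the weights $\exp(e_i(x_k)/\mu_k)/S_{\mu_k}(x_k)$ converge to a probability vector $\lambda$ supported on the indices that attain this maximum. Then $\sum_i\lambda_i\nabla e_i(x)^\top W(x)\le0$, a contradiction. □

## 4 Convexification of strictly feasible systems

We first find a smooth core of the feasible set from which the relevant trajectories emerge.

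**Lemma 4** *Under Assumption 2, let $V$ be a complete outward field on an open set $U\supseteq\mathcal D$. There is a compact smooth $n$-dimensional manifold $N\subset\{h<0\}$, with boundary $\Sigma$, such that*

(i) *$V$ points strictly out of $N$ along $\Sigma$, and every backward trajectory from $\mathcal D$ enters $N$;*

(ii) *$N$ is contractible, and $\Sigma$ is connected and simply connected if $n\ge3$;*

(iii) *$N$ is diffeomorphic to a closed ball if $\mathcal D$ is bounded or $g$ is semialgebraic.*

*Proof* Point (i). Apply Lemma 3 to $h$ and $V$ on $\mathcal F$, and fix a small $\mu$. Take a smooth function $S$ so close to $S_\mu$ in the $C^1$ norm on $\mathcal F$ that $|S-S_\mu|<1/4$, and $\nabla S^\top V>0$ wherever $S_\mu\ge1/4$. Put

$$N=\{x\in\mathcal F:S(x)\le1/2\}.$$

On $N$ we have $S_\mu<1$, and hence $h<0$. Moreover $\nabla S^\top V>0$ on $\{x\in\mathcal F:S(x)\ge1/2\}$. So $N$ is a manifold with boundary, and $V$ points strictly out of it.

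By Lemma 2, the limit set of a backward trajectory from $\mathcal D$ is a nonempty compact invariant subset of $\mathcal F$. At a maximizer of $S$ on this set, $\nabla S^\top V=0$ and thus $S<1/2$. The limit set therefore lies in $\operatorname{int}N$, and the trajectory enters $N$.

Point (ii). A trajectory meets $\Sigma$ at most once. Hence $(\theta,t)\mapsto\varphi_t(\theta)$ is a diffeomorphism from $\Sigma\times\mathbb R$ onto an open set, and this set contains $\mathcal D\setminus\operatorname{int}N$. The backward flow gives a deformation retraction of $\mathcal D$ onto $N$, so $N$ is contractible.

Choose a compact convex set $E\subset\operatorname{int}\mathcal D$ with $N\subset\operatorname{int}E$. For $\theta\in\Sigma$, let $t_1(\theta)$ be the last time at which $\varphi_t(\theta)\in E$. This function is finite and upper semicontinuous, because $E\setminus\operatorname{int}N$ corresponds to a compact subset of $\Sigma\times\mathbb R$. Let $t_2(\theta)\le\infty$ be the first exit time from $\operatorname{int}\mathcal D$, which is lower semicontinuous. By Lemma 2(i), $t_1<t_2$. A partition of unity gives a continuous $\tau$ with $t_1<\tau<t_2$.

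The map $\theta\mapsto\varphi_{\tau(\theta)}(\theta)$ sends $\Sigma$ into $(\operatorname{int}\mathcal D)\setminus E$, and projection along the flow is a left inverse of it. The latter set is homotopy equivalent to the $(n-1)$-sphere. Hence $\Sigma$ is connected and simply connected for $n\ge3$.

Point (iii). We use a curve selection argument in the manner of Milnor [17]. Let $X$ be the set of $x\in\mathcal D\setminus\mathcal F$ at which no vector $v$ satisfies

$$\nabla g_i(x)^\top v>0\ \text{ if } g_i(x)=f(x),\qquad a_j^\top v>0\ \text{ if } c_j(x)=0,\qquad x^\top v>0. \tag{10}$$

We claim that $X$ is bounded. This is clear if $\mathcal D$ is bounded. If $g$ is semialgebraic, so is $X$. Were $X$ unbounded, it would contain a semialgebraic curve $x(t)$ with $\|x(t)\|=t$ for all large $t$ [2]. For large $t$ the curve is $C^1$ and the two index sets in (10) are constant. Also, the semialgebraic function $f(x(t))$ tends to $+\infty$, so its derivative is eventually positive. Then $v=\dot x(t)+\varepsilon(x(t)-x^\circ)$ satisfies (10) for $x^\circ\in\operatorname{int}\mathcal D$ and small $\varepsilon>0$. This contradiction proves the claim.

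Choose $R$ with $X\cup\mathcal F\subset R\mathbb B$. Put $e=(c_1,\dots,c_p,\|x\|^2-R^2)$ and $C=\{e\le0\}$. There is a smooth field $W$ that satisfies the hypothesis of Lemma 3 on $C$ both for $h$ and for $e$. To obtain it, take $V(x)$ where $\|x\|<R$, take a solution of (10) where $\|x\|=R$, and use a partition of unity.

In the construction of $N$, choose $\mu$ small enough for $W$ as well, and approximate $S_\mu$ on all of $C$. Then $\nabla S^\top W>0$ on $C\setminus\operatorname{int}N$. For small $\nu>0$, the set

$$C'=\Big\{x:\sum_j\exp(e_j(x)/\nu)\le1/2\Big\}\subset C$$

is a smooth convex body containing $N$ in its interior. By Lemma 3, $W$ points strictly out of $C'$. On the compact set $C'\setminus\operatorname{int}N$, the function $S$ increases along $W$ at a rate bounded away from zero. So every trajectory there runs from $\Sigma$ to $\partial C'$. Thus $C'$ is $N$ with a collar attached, and $N$ is diffeomorphic to $C'$, which is diffeomorphic to a closed ball. □

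We can now prove the main result.

**Proposition 2** *Let Assumptions 1 and 3 hold. Then Assumption 2 holds if and only if system (1) is convexifiable and has a strictly feasible point.*

*Proof* A strictly feasible point is trivially regular, so the "if" part follows from Proposition 1(i).

Conversely, take $V$ and $N$ from Lemma 4. The points of $N$ are strictly feasible. We claim that $N$ is diffeomorphic to a closed ball. If $\mathcal D$ is bounded or $g$ is semialgebraic, this is Lemma 4(iii). Otherwise $n\ne4,5$, and we use Lemma 4(ii).

- For $n\le2$, a compact contractible manifold is an interval or a disc.
- For $n=3$, $\Sigma$ is a smooth 2-sphere in $\mathbb R^3$, and it bounds a smooth ball by Alexander's theorem [8, Theorem 1.1].
- For $n\ge6$, a compact contractible smooth $n$-manifold with simply connected boundary is diffeomorphic to a ball, by Smale's theorem [16, §9].

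By uniqueness of collars [9], a diffeomorphism $\Psi:\overline{\mathbb B}\to N$ can be chosen so that

$$\Psi(e^t\theta)=\varphi_t(\Psi(\theta)),\qquad\|\theta\|=1,$$

for all $t\le0$ close to zero. Extend $\Psi$ by the same formula for $t>0$. The result is an injective local diffeomorphism on $\mathbb R^n$, and its image contains $\mathcal D$ by Lemma 4(i).

The functions $G_i=h_i\circ\Psi$ are negative on $\overline{\mathbb B}$. Outside $\mathbb B$ we have $D\Psi(y)y=V(\Psi(y))$, so $\nabla G_i(y)^\top y>0$ whenever $G_i(y)\ge0$. Lemma 1 applies, and $\Phi=\Psi\circ T$ satisfies (2). □

We next examine Assumption 3. The *smooth Schoenflies conjecture* states that every smoothly embedded 3-sphere in $\mathbb R^4$ bounds a region diffeomorphic to a closed ball. The *smooth Poincaré conjecture* states that every closed smooth manifold homotopy equivalent to $S^4$ is diffeomorphic to $S^4$. The case $n=5$ below follows the idea of [12].

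**Proposition 3** *Let $(P_n)$ be the statement that every system in $n$ variables satisfying Assumptions 1 and 2 is convexifiable. Then $(P_4)$ is equivalent to the smooth Schoenflies conjecture, and $(P_5)$ is equivalent to the smooth Poincaré conjecture.*

*Proof* The proof of Proposition 2 works whenever $N$ is a ball. By Lemma 4(ii) and Lefschetz duality, $\Sigma$ is a homotopy sphere. For $n=4$ it is diffeomorphic to $S^3$ by Perelman's theorem [18], and the Schoenflies conjecture makes $N$ a ball. For $n=5$ the Poincaré conjecture makes $\Sigma$ diffeomorphic to $S^4$, and a compact contractible smooth 5-manifold with this boundary is a ball [16, §9].

Conversely, assume $(P_n)$. Let $Q$ be a compact smooth manifold whose interior is diffeomorphic to $\mathbb R^n$. Take a collar $\partial Q\times[0,1)$ with coordinate $t$. Choose a smooth nonincreasing function $\chi$ on $(0,1)$ with $\chi(0^+)=+\infty$, $\chi'<0$ on $(0,1/2]$, $\chi(1/2)=0$, and $\chi=-1$ on $[3/4,1)$. Define $g=\chi(t)$ on the open collar and $g=-1$ elsewhere in $\operatorname{int}Q$.

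Viewed on $\mathbb R^n$, the single inequality $g\le0$ satisfies Assumptions 1 and 2, and its feasible set is diffeomorphic to $Q$. By $(P_n)$, $Q$ is diffeomorphic to a smooth convex body, and hence to a ball.

For $n=4$, the region bounded by a smooth 3-sphere in $\mathbb R^4$ has interior diffeomorphic to $\mathbb R^4$, by the smooth form of Mazur's theorem [15]. So it is a ball.

For $n=5$, every homotopy 4-sphere bounds a compact contractible smooth manifold $Q$ [11]. The interior of $Q$ is contractible and simply connected at infinity, and is therefore diffeomorphic to $\mathbb R^5$ [19]. So $Q$ is a ball and its boundary is diffeomorphic to $S^4$. □

## 5 Systems without strictly feasible points

In this section Assumption 3 is not needed.

**Proposition 4** *Suppose that $x^*\in\mathcal F$ and that there is no strictly feasible point. Then system (1) is convexifiable if and only if every point of $\mathcal D\setminus\{x^*\}$ is regular and $x^*$ satisfies* (M). *This remains true if the $c_j$ defining $\mathcal D$ are arbitrary $C^2$ functions.*

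*Proof* Neither Proposition 1 nor Lemma 2 uses the linearity of the $c_j$. Necessity is Proposition 1.

For sufficiency, note that a short step against an outward vector takes a regular feasible point to a strictly feasible one. Hence $\mathcal F=\{x^*\}$. Take $\Gamma_k$ from (4) and define

$$\psi_k(y)=x_k^*+y_k+\tfrac12y^\top\Gamma_ky,\qquad k=1,\dots,n.$$

On a small ball about the origin, $\psi$ is a diffeomorphism, $h_i\circ\psi$ has a positive definite Hessian for $i\in I(x^*)$, and $h_i\circ\psi<0$ for the other indices. By strict convexity,

$$\nabla(h_i\circ\psi)(y)^\top y>h_i(\psi(y))\qquad\text{for } y\ne0,\ i\in I(x^*).$$

Thus the field $V_0(\psi(y))=D\psi(y)y$ is outward on a punctured neighborhood of $x^*$. A partition of unity and a rescaling give a field $V$ as in Lemma 2 that equals $V_0$ near $x^*$.

For $y\in\mathbb R^n$ put

$$\Psi(y)=\varphi_t\big(\psi(e^{-t}y)\big).$$

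This does not depend on $t$ once $t$ is large, and one $t$ works for all $y$ in a bounded set. Hence $\Psi$ is an injective local diffeomorphism. It equals $\psi$ near the origin and satisfies $D\Psi(y)y=V(\Psi(y))$. Its image consists of the points whose backward trajectory tends to $x^*$, so it contains $\mathcal D$ by Lemma 2(ii). The functions $h_i\circ\Psi$ satisfy the hypotheses of Lemma 1, and we take $\Phi=\Psi\circ T$. □

Often (M) reduces to a condition on ordinary multipliers. Let

$$\Lambda=\Big\{\lambda\in\mathbb R_+^{I(x^*)}:\sum_i\lambda_i\nabla h_i(x^*)=0\Big\}.$$

**Corollary 1** *Suppose that the cone $\Lambda$ is generated by linearly independent vectors, as is always the case when at most three constraints are active. Then, in Proposition 4, condition* (M) *can be replaced by*

$$\sum_i\lambda_i\nabla^2h_i(x^*)\succ0\qquad\text{for all }\lambda\in\Lambda\setminus\{0\}. \tag{11}$$

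*Proof* Taking $Z_i=\lambda_ivv^\top$ shows that (M) implies (11).

Conversely, let $\lambda^l$ be the generators and let the $Z_i\succeq0$ satisfy (3). For every $v$, the vector $(v^\top Z_iv)_i$ lies in $\Lambda$. Its coordinates with respect to the $\lambda^l$ are therefore nonnegative quadratic forms $v^\top Y_lv$. Thus $Z_i=\sum_l\lambda_i^lY_l$ with $Y_l\succeq0$, and (11) gives (M).

Finally, with at most three active constraints, $\Lambda$ is either $\mathbb R^3_+$ or a pointed polyhedral cone of dimension at most two. □

We now apply these results to the problem

$$\min f_0(x)\quad\text{s.t.}\quad x\in\mathcal D=\{x:c(x)\le0\}, \tag{12}$$

where $f_0$ and the $c_j$ are $C^2$ and possibly nonlinear. The *strong second-order sufficient condition* at a KKT point with multiplier $\lambda$ requires the Hessian of the Lagrangian to be positive definite on the subspace orthogonal to all $\nabla c_j$ with $\lambda_j>0$.

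**Corollary 2** *Suppose that $f_0$ has bounded level sets on $\mathcal D$, that the Mangasarian–Fromovitz constraint qualification holds on $\mathcal D$, and that the active gradients are linearly independent at a global minimizer $x^*$. Then, for every $n$, the following are equivalent:*

(i) *$x^*$ is the only KKT point of (12), and it satisfies the strong second-order sufficient condition;*

(ii) *there is a smooth diffeomorphism $\Phi$ from $\mathbb B$ onto an open set containing $\mathcal D$ such that $\Phi^{-1}(\mathcal D)$ is convex and $\nabla^2(f_0\circ\Phi)\succ0$ on it.*

*Proof* Assume (i), and consider the system with the single function $g=f_0-f_0(x^*)$. Since $g\ge0$ on $\mathcal D$, no point is strictly feasible. By Gordan's theorem and the constraint qualification, the nonregular points of $\mathcal D$ are exactly the KKT points. The cone $\Lambda$ is the ray through $(1,\lambda)$.

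Replace each $c_j$ by $(e^{\tau c_j}-1)/\tau$ with $\tau>0$. This changes neither $\mathcal D$ nor the active gradients, and it adds $\tau\sum_j\lambda_j\nabla c_j\nabla c_j^\top$ to the Hessian of the Lagrangian at $x^*$. By Finsler's lemma, (11) holds for large $\tau$. Proposition 4 and Corollary 1 now give (ii), because $g\ge0$ on all of $\mathcal D$.

Assume (ii). Statement (i) is invariant under diffeomorphisms, so we work in the new variables. There, every KKT point minimizes a strictly convex function over a convex set, and so equals $x^*$.

Let $j$ be active at $x^*$. By linear independence, $x^*$ is a limit of feasible points at which only $c_j$ is active. At such points, convexity of the feasible set gives $\nabla^2c_j\succeq0$ on $\nabla c_j^\perp$. By continuity the same holds at $x^*$. Adding these inequalities, with weights $\lambda_j$, to $\nabla^2f_0\succ0$ gives the second-order condition. □

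**Corollary 3** *If $\mathcal D$ is bounded, the map $\Phi$ in Propositions 2 and 4 and in Corollary 2 can be taken to be polynomial.*

*Proof* Restrict a map satisfying (2) to a smaller closed ball that contains $\Phi^{-1}(\mathcal D)$ in its interior. By compactness, (2) persists under $C^2$-small perturbations of this restriction. So does the property of being an embedding whose image contains $\mathcal D$ in its interior. Approximate by a polynomial map and rescale the ball. □

## 6 Examples

In all the examples $\mathcal D=\mathbb R^n$ and the data are polynomial.

*Example 1 (the ball cannot be replaced by $\mathbb R^n$).* In the plane, let $g_1=\|x\|^2-1$ and $g_2=x_1^3-3x_1x_2^2-1$. The vector $x$ is outward at $x$, so Proposition 2 applies. The set $\{g_2>0\}$ has three components, whereas the complement of a closed convex set in $\mathbb R^2$ has at most two. Hence no homeomorphism of $\mathbb R^2$ makes $\{g_2\le0\}$ convex.

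*Example 2 (positive parts are needed).* The function $g(x)=(x^2-1)^2-2$ satisfies Assumptions 1 and 2. It has two strict local minimizers, so it is not convex in any coordinate.

*Example 3 (the weaker condition of [13] is not enough).* For asymptotic feasibility, [13] only requires a common descent direction for the strictly violated constraints. For $g_1=x_1^2x_2^2$ and $g_2=\|x\|^2-1$, the direction $-x$ has this property. The feasible set is a cross, which is not homeomorphic to a convex set.

*Example 4 (matrix multipliers are needed).* In $\mathbb R^3$, let

$$g_{1,2}=x_3+x_3^2+\tfrac34(x_1^2+x_2^2)\pm(x_1^2-x_2^2),$$
$$g_{3,4}=-x_3+x_3^2+\tfrac34(x_1^2+x_2^2)\pm2x_1x_2.$$

Their average is a positive definite quadratic form, so Assumption 1 holds and $\mathcal F=\{0\}$. Let $E_1$ and $E_2$ be the matrices of the forms $x_1^2-x_2^2$ and $2x_1x_2$. With $x'=(x_1,x_2)$, a convex combination of the $g_i$ has the form

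$$\gamma x_3+x_3^2+x'^\top\big(\tfrac34I+sE_1+tE_2\big)x'.$$

Its value at any critical point is $-\gamma^2/4$. If $\gamma=0$, then $|s|,|t|\le1/2$, and the displayed matrix is positive definite because $3/4>1/\sqrt2$. Hence (11) holds at the origin. By Gordan's theorem, a nonregular point is a critical point, with nonnegative value, of such a combination. So every other point is regular.

Nevertheless, (4) would give a symmetric $2\times2$ matrix $\Gamma$ with

$$\tfrac34I+\Gamma\succeq\pm E_1,\qquad \tfrac34I-\Gamma\succeq\pm E_2.$$

Testing on the eigenvectors of $E_1$ and $E_2$ shows that each left-hand side has trace at least 2, while the two traces sum to 3. The system is therefore not convexifiable, and the number three in Corollary 1 is best possible. The gap between (11) and (M) is an instance of the known gap between the minimal and maximal tensor products of nonsimplicial cones [1].

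## 7 Conclusions

Under Assumptions 1 and 3, the regularity condition that gives finite termination in [13] describes exactly the strictly feasible systems that are convexifiable. Assumption 3 can be removed if and only if the smooth Schoenflies and Poincaré conjectures hold in dimension four. For feasible systems without a strictly feasible point, convexifiability is decided in every dimension by regularity away from the solution and one linear matrix inequality at the solution.

These are existence results. The map $\Phi$ is built from the trajectories of a descent field, and we give no bound on its distortion, so the complexity bounds of convex optimization do not transfer automatically.
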